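# Individualized conditional testing with knockoffs after arbitrary subgroup selection

Claude

*Autonomous unpublished manuscript*

## Abstract

The selective knockoff filter of Sesia and Sun controls the false discovery rate for conditional associations within data-driven subgroups, provided that the subgroups are learned without knowing which variables are real and which are knockoffs. We remove this restriction. Any algorithm may choose the subgroups from the complete, unmasked data, and the same finite-sample guarantee holds if the knockoffs are generated afterwards from a distribution tilted by the selection. We give two exact samplers. The first only needs to rerun the learning algorithm, and it contains the original filter as a special case. The second slightly randomizes the selection, needs linearly many reruns, and has a distribution-free power guarantee. In a Gaussian interaction model, our method finds all affected subgroups at the optimal sample size, including the leading constant. No filter based on masking can do so, whatever its knockoffs, learner and statistics, and with the usual independent knockoffs it needs at least twice as many samples.

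## 1 Introduction

### 1.1 Background and motivation

A variable may matter for some people and be irrelevant for everyone else. An analyst who wants to report where it matters must usually find the subgroup and test it with the same data. The knockoff filter [1, 2] does not allow this directly. A subgroup chosen because the real variable looks important there gives that variable an advantage over its knockoff, even under the null.

Sesia and Sun [3] solve this problem by masking. They exchange each observation with its knockoff at random and learn the subgroups from the resulting matrix. Their Theorem 1 shows that, for any such *knockoff-invariant* partition, the signs of the null statistics are independent fair coins. The false discovery rate (FDR) is then controlled conditional on the partition.

Invariance excludes the partitions one would most naturally use, such as that of a tree or an interaction lasso fitted to the actual data. It also withholds information from the learner. We show that invariance is unnecessary, and we quantify its cost.

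### 1.2 Preview of our contributions and related work

Our main result, Theorem 1, gives the conclusion of [3, Theorem 1] for every partitioning algorithm. We select first and generate the knockoffs second, so that they have the same chance of producing the selected partition as the real variables. Such knockoffs depend on the outcome, which is ordinarily forbidden. They are valid because the unknown likelihood does not involve the null entries of the data. Theorems 2 and 3 construct them exactly. Theorem 4 finds the optimal sample size for recovering subgroups in an interaction model, shows that our method attains it, and separates it from the whole class of masked filters.

The closest work is [3] and its development by Gablenz, Sesia, Sun and Sabatti [4], which also learns from randomly swapped data. The subgroup FDR methods of [5–7] form their groups without seeing the treatment assignments. Chiseling [8] searches for a subgroup by revealing data progressively, and [9] screens variables on a separate sample. Response-guided knockoffs [10] use a noisy copy of the outcome in a fixed-design Gaussian linear model. All of these limit the information available for selection. The power of masking in a normal means problem is studied in [11].

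We borrow several ideas. Tilting by the selection probability is the basis of conditional selective inference [12, 13], and it has been combined with randomization tests in [14]. That approach gives p-values that are individually valid but dependent. Using them for FDR control calls for a logarithmic correction [15] or further calibration [16], whereas we obtain jointly independent null signs. Huang and Janson [17] construct knockoffs conditional on statistics of the predictors alone. Our first sampler adapts the sequential constructions of [2, 18], including the device of conditioning on rejected proposals from [18], and it reverses paths in the spirit of [19]. The threshold in our second sampler is of the kind obtained from max-information bounds [20].

### 1.3 Basic notation and setup

The data are $n$ independent rows $(X^{(i)},Y^{(i)},Z^{(i)})$, with $p$ variables, a real outcome and $m$ covariates, collected in $\mathbf X,\mathbf Y,\mathbf Z$. We condition on $\mathbf Z$. The law $P_{X\mid Z}$ is known and $P_{Y\mid X,Z}$ is unknown. For a region $R$ of the covariate space, define

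$$\mathcal H_{j,R}:\quad Y\perp\!\!\!\perp X_j\mid X_{-j},\,Z=z\qquad\text{for all }z\in R. \tag{1}$$

A *partition* $\psi=(\psi_1,\dots,\psi_p)$ divides the covariate space into finitely many regions for each variable. A *cell* is a pair $c=(j,R)$ with $R$ a region of $\psi_j$, and $G$ is the total number of cells. A cell is *null* if (1) holds. Its *block* is $\mathbf X_c=(X_j^{(i)}:Z^{(i)}\in R)$, and the blocks tile $\mathbf X$. Only the grouping of the $n$ rows matters, so we let $\psi$ range over a countable set. The operation $\mathrm{swap}(c)$ exchanges $\mathbf X_c$ and $\tilde{\mathbf X}_c$ in $[\mathbf X,\tilde{\mathbf X}]$.

## 2 Conditional testing after arbitrary selection

### 2.1 A review of the selective knockoff filter

Let $\mathbf X'$ be ordinary model-X knockoffs [2], generated row by row without $\mathbf Y$. The *masked matrix* is obtained from $[\mathbf X,\mathbf X']$ by exchanging each entry with its knockoff independently with probability $1/2$. The selective knockoff filter (SKF) of [3] learns $\hat\psi$ from the masked matrix, $\mathbf Y$ and $\mathbf Z$, and it uses $\tilde{\mathbf X}=\mathbf X'$.

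It then computes *flip-sign statistics* $\mathbf W\in\mathbb R^G$. This means that applying $\mathrm{swap}(c)$ to $[\mathbf X,\tilde{\mathbf X}]$, with all other inputs held fixed, changes the sign of $W_c$ and nothing else. For randomized statistics this is required only in distribution. The filter rejects the cells with $W_c\ge\tau$, where $\tau$ is the smallest nonzero $|W_c|$ such that

$$\frac{1+\#\{c:W_c\le-\tau\}}{\#\{c:W_c\ge\tau\}\vee1}\le\alpha. \tag{2}$$

It rejects nothing if there is no such value.

Let $\mathbf U$ have independent fair signs in the null coordinates and $+1$ elsewhere. We use the following result of [1, 2]: if $\mathbf W\overset d=\mathbf W\odot\mathbf U$, with $\mathbf U$ independent of $\mathbf W$, then (2) has FDR at most $\alpha$.

### 2.2 Post-selection knockoffs

Let $\mathbf M$ be auxiliary information generated from $(\mathbf X,\mathbf Z)$ without $\mathbf Y$, and let $\pi$ be the known law of $\mathbf X$ given $(\mathbf M,\mathbf Z)$. Two choices are of interest.

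1. $\mathbf M$ is empty, so that $\pi=P_{\mathbf X\mid\mathbf Z}$.
2. $\mathbf M$ is a masked matrix. Under $\pi$, each entry of $\mathbf X$ is then an independent fair choice between two displayed values.

We assume that, given $(\mathbf M,\mathbf Z)$, the laws of $\mathbf Y\mid\mathbf X=x$ have densities with respect to a common $\sigma$-finite measure, for $\pi$-almost all $x$. This is automatic under the second choice, because $\pi$ has finite support.

A *learner* is any algorithm, possibly randomized, that maps $(\mathbf X,\mathbf M,\mathbf Y,\mathbf Z)$ to a partition $\hat\psi$. In particular, it sees the real $\mathbf X$. Let $w_\psi(x)$ be the probability that it returns $\psi$ when $\mathbf X$ is replaced by $x$. After observing $\hat\psi=\psi$, we draw $\tilde{\mathbf X}$ from a kernel $\Gamma_\psi(\mathbf X,\cdot)$. Both $w_\psi$ and $\Gamma_\psi$ may depend on $(\mathbf M,\mathbf Y,\mathbf Z)$.

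**Definition 1.** We call $\tilde{\mathbf X}$ *post-selection knockoffs* if, for every $\psi$ and every value of $(\mathbf M,\mathbf Y,\mathbf Z)$, the measure

$$Q_\psi(dx,d\tilde x)=\pi(dx)\,w_\psi(x)\,\Gamma_\psi(x,d\tilde x) \tag{3}$$

is invariant under $\mathrm{swap}(c)$ for every cell $c$ of $\psi$.

Nothing in (3) is unknown. Write $\mathcal F$ for the information in $(\hat\psi,\mathbf M,\mathbf Y,\mathbf Z)$, all of which the statistics may use.

**Theorem 1.** *Take any learner, any post-selection knockoffs for it, and any flip-sign statistics. Then*

$$\mathbf W\mid\mathcal F\ \overset d=\ \mathbf W\odot\mathbf U\mid\mathcal F. \tag{4}$$

*Hence the filter (2) controls the FDR for the selected hypotheses (1) at level $\alpha$, conditional on $\mathcal F$ and therefore also conditional on $\hat\psi$.*

*Conversely, suppose that $Y\perp\!\!\!\perp X\mid Z$ and that some kernels $\Gamma_\psi$ give (4) for all flip-sign statistics. Then (3) has the invariance of Definition 1 for almost every $(\mathbf M,\mathbf Y)$.*

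Theorem 1 of [3] is the special case in which $\mathbf M$ is the masked matrix, $w_\psi(x)$ is constant in $x$, and $\tilde{\mathbf X}=\mathbf X'$.

The useless choice $\tilde{\mathbf X}=\mathbf X$ always satisfies Definition 1, so we still need informative constructions. For these we assume that **the entries of $\mathbf X$ are independent under $\pi$**, and we write $\pi_c$ for the law of block $c$. The second choice of $\mathbf M$ ensures this whenever ordinary knockoffs are available.

### 2.3 Generating knockoffs by rerunning the learner

Algorithm 1 handles the blocks in turn. It accepts a proposal for the current block if, with that proposal in place, the learner reproduces all the answers on which the earlier steps were based.

> **Algorithm 1: post-selection knockoffs for a black-box learner**
>
> **Input:** the selected $\psi$, with cells $1,\dots,G$; Markov kernels $\kappa_c$ reversible with respect to $\pi_c$; a budget $K\in\mathbb N$.
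>
> Let $\mathrm{Check}_0(x_1,\dots,x_G)$ rerun the learner on $x$, with fresh randomness, and return 1 if the output is $\psi$ and 0 otherwise.
>
> For $c=1,\dots,G$:
>
> 1. Set $\xi_c^0=\mathbf X_c$ and $e_c^0=1$.
> 2. For $t=1,2,\dots$, draw $\xi_c^t\sim\kappa_c(\xi_c^{t-1},\cdot)$ and set $e_c^t=\mathrm{Check}_{c-1}(\xi_c^t,\mathbf X_{c+1},\dots,\mathbf X_G)$. Stop when $e_c^t=1$ or $t=K$, and call this time $N_c$.
> 3. Set $\tilde{\mathbf X}_c=\xi_c^{N_c}$ if $e_c^{N_c}=1$, and $\tilde{\mathbf X}_c=\mathbf X_c$ otherwise.
> 4. Let $\mathrm{Check}_c(x_{c+1},\dots,x_G)$ run $\mathrm{Check}_{c-1}(\xi_c^t,x_{c+1},\dots,x_G)$ independently for $t=0,\dots,N_c$. It returns 1 if the results are $e_c^0,\dots,e_c^{N_c}$, and 0 otherwise.

**Theorem 2.** *For every learner and every $K$, Algorithm 1 generates exact post-selection knockoffs. It reruns the learner $\prod_{c=1}^G(N_c+1)-1$ times.*

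The algorithm never evaluates $w_\psi$ and requires no Markov chain to mix. To recover the SKF, let $\mathbf M$ be the masked matrix together with the learner's random seed, and let $\kappa_c$ replace every entry of the block by its other displayed value. For a knockoff-invariant learner, all first proposals are accepted and $\tilde{\mathbf X}=\mathbf X'$.

Call a learner *column-wise* if $w_\psi(x)$ factors over the columns of $x$. For example, $\hat\psi_j$ may be computed from the real $j$-th column together with $(\mathbf M,\mathbf Y,\mathbf Z)$. Each column can then be processed separately, since (3) becomes a product of invariant measures. With at most $g$ regions per variable, this takes fewer than $p(K+1)^g$ single-column reruns.

### 2.4 A linear-cost sampler with a distribution-free power guarantee

For general learners, the cost of Algorithm 1 is exponential in $G$. The same obstacle arises when sampling ordinary knockoffs from an arbitrary unnormalized density [18, Theorem 3]. A little randomization avoids it.

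Let $\psi^0(x)$ be any deterministic learner, with any random seed included in $\mathbf M$. Fix $\varepsilon\in(0,1)$ and a distribution $\rho$ with positive mass on every possible partition. Set $\hat\psi=\psi^0(\mathbf X)$ with probability $1-\varepsilon$, and draw $\hat\psi$ from $\rho$ otherwise. For the selected $\psi$,

$$w(x)=w_\psi(x)=(1-\varepsilon)\mathbb 1[\psi^0(x)=\psi]+\eta,\qquad\eta=\varepsilon\rho(\psi).$$

Let $T_c(x_c)$ be any importance score, which may also depend on $\mathcal F$. Define its ordinary randomization p-value, which ignores the selection, and the set of extreme blocks:

$$P_c(x_c)=\pi_c\{u:T_c(u)\ge T_c(x_c)\},\qquad E_c=\{x_c:P_c(x_c)\le\eta/(2G)\}.$$

Put $t_c=\pi_c(E_c)$ and $o_c=t_c/(1-t_c)$.

> **Algorithm 2: post-selection knockoffs for a randomized learner**
>
> Define $\mathrm{Raise}(x)$ recursively:
>
> 1. Pick a nonempty $C\subseteq\{c:x_c\notin E_c\}$ with probability $\prod_{c\in C}o_c/w(x)$. With the remaining probability, return $x$.
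> 2. Form $x'$ from $x$ by redrawing each block $c\in C$ independently from $\pi_c(\cdot\mid E_c)$.
> 3. With probability $w(x')$, call $\mathrm{Raise}(x')$, and return $x'$ if that call returns $x'$. In every other case, return $x$.
>
> Compute $\mathbf X^*=\mathrm{Raise}(\mathbf X)$. If $\mathbf X_c\notin E_c$, set $\tilde{\mathbf X}_c=\mathbf X^*_c$. Otherwise, draw $\tilde{\mathbf X}_c$ independently from $\pi_c$ conditioned to lie outside $E_c$.

**Theorem 3.** *For every $\psi^0$, Algorithm 2 generates exact post-selection knockoffs with at most $G$ reruns of $\psi^0$. The statistics $W_c=T_c(\mathbf X_c)-T_c(\tilde{\mathbf X}_c)$ satisfy, for all cells simultaneously,*

$$W_c>0\iff P_c(\mathbf X_c)\le\frac{\varepsilon\rho(\hat\psi)}{2G}. \tag{5}$$

*Given the data, with probability at least $1-\varepsilon$ we have $\hat\psi=\psi^0(\mathbf X)$ and no $W_c$ is negative. On that event the filter rejects every cell satisfying (5), provided there are at least $1/\alpha$ of them.*

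This count excludes the cost of computing $t_c$ and sampling from the restricted laws, which does not involve the learner. For a column-wise learner, the randomization and the sampler can be applied to each column separately. Then (5) holds with $\rho$ and $G$ referring to a single variable.

## 3 The sample size needed to find the affected subgroups

### 3.1 A model with pairwise interactions

We study a many-variable version of the motivating example in [3, Section 2.2]. The $X_j$ are standard normal, the $Z_k$ are Bernoulli$(q)$, and all are independent. For an unknown set $S\subseteq[p]$ of size $s$, unknown indices $l_j\in[m]$, and $\theta>0$,

$$Y\mid X,Z\ \sim\ \mathcal N\Big(\theta\sum_{j\in S}X_jZ_{l_j},\ 1\Big). \tag{6}$$

Let $R_k=\{z:z_k=1\}$. A variable $j\in S$ is *missed* unless $\mathcal H_{j,R_{l_j}}$ is both selected and rejected. The *risk* of a method is its expected number of misses, maximized over $S$ and $(l_j)$.

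Fix $q,\alpha\in(0,1)$, and let $s,m\to\infty$ with

$$p=O(s),\qquad s\theta^2\to0,\qquad\frac{\log m}{\log s}\to\gamma\in[0,\infty),\qquad\frac{n\theta^2q(1-q)}{\log s}\to r\in(0,\infty). \tag{7}$$

Our method takes $\mathbf M$ empty and uses the column-wise learner

$$\hat l_j=\arg\max_{k\in[m]}\sum_{i}X_j^{(i)}Y^{(i)}Z_k^{(i)}.$$

The regions for variable $j$ are $R_{\hat l_j}$ and its complement, in that order. We run Algorithm 1 on each column, with independent proposals $\kappa_c(x,\cdot)=\pi_c$ and any budget $K\ge(mp^2)^{2/(1-q)}$. We then apply (2) to

$$W_{j,R}=T_{j,R}-\tilde T_{j,R},\qquad T_{j,R}=n^{-1/2}\sum_{i:Z^{(i)}\in R}X_j^{(i)}Y^{(i)},$$

where $\tilde T$ uses $\tilde{\mathbf X}$ in place of $\mathbf X$. The method does not need to know $\theta$ or $s$. By Theorems 1 and 2, it controls the conditional FDR at every sample size.

### 3.2 Optimality and the cost of masking

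Define

$$\Lambda(\gamma)=\begin{cases}4(1+\gamma),&\gamma\le1,\\ 2(1+\sqrt\gamma)^2,&\gamma>1.\end{cases}$$

This function comes from the classical error exponent for orthogonal signals [21].

**Theorem 4.** *Assume (6) and (7).*

*(a) If $r>\Lambda(\gamma)$, the risk of the method in Section 3.1 tends to zero.*

*(b) If $r<\Lambda(\gamma)$, the risk tends to infinity for every method that selects a partition and rejects some of its cells, even without error control.*

*(c) If $r<\Lambda(\gamma)+2(1-q)$, the risk tends to infinity for every SKF, whatever its knockoff-invariant learner, its flip-sign statistics and its knockoff distribution $P_{X'\mid X,Z}$. If $X'$ is an independent copy of $X$, this holds for all $r<2\Lambda(\gamma)$.*

To first order, then, finding the subgroups and testing them with exact conditional FDR control takes no more data than finding them alone. Masking takes strictly more. For $q=1/2$ and $\gamma=0$, our threshold for $n\theta^2/\log s$ is 16. That of the SKF is at least 32 with independent knockoffs, and at least 20 with any knockoffs. For rare subgroups and $\gamma=0$, the latter ratio $(3-q)/2$ approaches $3/2$.

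The knockoff distribution in (c) may be tuned to $\theta$, $s$ and $n$. The class also includes random data splitting with recycling [9], obtained by setting $X'=X$ on independently chosen rows.

## 4 Discussion

The guarantee of the selective knockoff filter does not require hiding anything from the algorithm that chooses the subgroups. It is enough to be able to rerun that algorithm. Masking remains appropriate when a human analyst makes the choice, and it is cheaper to compute.

Our validity results and Theorem 3 are distribution-free. The optimality result concerns one model and the exact recovery of its subgroups, and we do not claim that the bounds in Theorem 4(c) are attained. The budget used there is polynomial but large, and we have not studied the samplers numerically. A natural next question is whether the optimal constant can be reached with few reruns, or when a variable acts in several regions.

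## A1 Mathematical proofs

### A1.1 Post-selection knockoffs

**Proof of Theorem 1.** Fix $\psi$ and a null cell $c$. By (1) and the independence of the rows, the law of $\mathbf Y$ given $\mathbf X=x$ has a version that depends only on the entries $x_{-c}$ outside block $c$. Since $\mathbf M$ is generated without $\mathbf Y$, this is also the law of $\mathbf Y$ given $(\mathbf X,\mathbf M)$. For almost every $\mathbf M$, the conditional law of $(\mathbf X,\mathbf Y)$ therefore has the form $\pi(dx)L_c(x_{-c},y)\,\nu(dy)$.

It follows that the law of $(\mathbf Y,\mathbf X,\tilde{\mathbf X})$ given $\mathbf M$, restricted to $\{\hat\psi=\psi\}$, is

$$\nu(dy)\,L_c(x_{-c},y)\,Q_\psi(dx,d\tilde x),$$

with $Q_\psi$ evaluated at the outcome $y$. The map $\mathrm{swap}(c)$ preserves $Q_\psi$ and does not change $x_{-c}$. Hence it preserves the law of $[\mathbf X,\tilde{\mathbf X}]$ given $\mathcal F$.

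There are countably many pairs $(\psi,c)$, so this holds almost surely for all null cells, and thus for every composition of null swaps. The flip-sign property now gives (4). FDR control follows from the result quoted in Section 2.1, applied conditional on $\mathcal F$.

For the converse, all cells are null, and the law of $[\mathbf X,\tilde{\mathbf X}]$ given $\mathcal F$ is $Q_{\hat\psi}$ normalized. Let $\sigma_c\in\{-1,0,1\}$ be the lexicographic comparison of $\mathbf X_c$ with $\tilde{\mathbf X}_c$. Let $H>0$ be an injective Borel encoding of the list of unordered pairs $\{\mathbf X_c,\tilde{\mathbf X}_c\}$. Then $W_c=\sigma_cH$ defines flip-sign statistics. These determine $[\mathbf X,\tilde{\mathbf X}]$ unless $\tilde{\mathbf X}=\mathbf X$, in which case swaps have no effect. So (4) implies that $Q_{\hat\psi}$ is invariant. A measure $Q_\psi$ of mass zero is trivially invariant. ∎

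**Proof of Theorem 2.** Fix $(\mathbf M,\mathbf Y,\mathbf Z,\psi)$ and draw $\mathbf X\sim\pi$. Then $Q_\psi$ is the law of $(\mathbf X,\tilde{\mathbf X})$ restricted to $\{\hat\psi=\psi\}$.

Let $\omega_c=(\xi_c^t,e_c^t)_{t=0}^{N_c}$ be the record of step $c$. Its pattern of answers is either a *success* $(1,0,\dots,0,1)$ with $1\le N_c\le K$, or the *failure* $(1,0,\dots,0)$ with $N_c=K$. Let $\Pi_c$ be the measure on records that gives each allowed pattern the path measure $\pi_c(d\xi^0)\prod_{t=1}^{N_c}\kappa_c(\xi^{t-1},d\xi^t)$.

Let $f_c(\omega_{1:c};x_{>c})$ be the probability that $\mathrm{Check}_c(x_{>c})=1$. Then $f_0=w_\psi$ and

$$f_c(\omega_{1:c};x_{>c})=\prod_{t:\,e_c^t=1}f_{c-1}(\omega_{1:c-1};\xi_c^t,x_{>c})\prod_{t:\,e_c^t=0}\big[1-f_{c-1}(\omega_{1:c-1};\xi_c^t,x_{>c})\big]. \tag{A1}$$

We claim that, on $\{\hat\psi=\psi\}$, the law of $(\omega_{1:c},\mathbf X_{>c})$ is

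$$f_c(\omega_{1:c};x_{>c})\prod_{b\le c}\Pi_b(d\omega_b)\prod_{b>c}\pi_b(dx_b). \tag{A2}$$

This is true for $c=0$. Step $c$ renames $x_c$ as $\xi_c^0$, so that the existing weight becomes the factor $t=0$ of (A1). It then multiplies the law by the proposal kernels and by the probabilities of the observed answers, which are the factors $t\ge1$. This proves (A2) by induction.

Now fix $c$. Consider the map that reverses $\omega_c$ if it is a success and leaves it alone otherwise. This map preserves $\Pi_c$, because $\kappa_c$ is reversible and success patterns are palindromes. It preserves the function $f_c$ by (A1). Later weights depend on $\omega_c$ only through $f_c$, so it also preserves $f_G$. The map therefore preserves the law (A2) of all $G$ records, and it acts on $[\mathbf X,\tilde{\mathbf X}]$ as $\mathrm{swap}(c)$.

Finally, step $c$ reruns the learner $N_c\prod_{b<c}(N_b+1)$ times, and these counts sum to $\prod_c(N_c+1)-1$. ∎

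**Proof of Theorem 3.** Validity of the p-values under $\pi_c$ gives $t_c\le\eta/(2G)$. Hence

$$\sum_{C\ne\emptyset}\prod_{c\in C}o_c\le\prod_c(1-t_c)^{-1}-1\le(1-\eta/2)^{-1}-1\le\eta\le w(x), \tag{A3}$$

so step 1 is well defined. Each new point in the recursion has strictly more extreme blocks than the previous one. Thus $w$ is evaluated at no more than $G$ new points.

Let $g(x)=w(x)\,\mathbb P[\mathrm{Raise}(x)=x]$. For $C\subseteq\{c:x_c\notin E_c\}$, the construction gives

$$w(x)\,\mathbb P[\mathrm{Raise}(x)\in dx^*,\text{ with changed blocks }C]=g(x^*)\prod_{c\in C}\frac{\mathbb 1[x_c^*\in E_c]\,\pi_c(dx_c^*)}{1-t_c},$$

where $x^*=x$ outside $C$. The formula includes $C=\emptyset$.

The blocks on which $x$ and $\tilde x$ differ are $J=C\cup\{c:x_c\in E_c\}$. For each $c\in J$, exactly one of $x_c,\tilde x_c$ lies in $E_c$, and that one is $x_c^*$. On the set of such pairs with a given $J$,

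$$Q_\psi(dx,d\tilde x)=g(x^*)\prod_{c\in J}\frac{\pi_c(dx_c)\,\pi_c(d\tilde x_c)}{1-t_c}\prod_{c\notin J}\mathbb 1[x_c\notin E_c]\,\pi_c(dx_c)\,\delta_{x_c}(d\tilde x_c).$$

This set and the point $x^*$ depend only on the unordered pairs $\{x_c,\tilde x_c\}$. So $Q_\psi$ is invariant under all swaps.

Every point of $E_c$ has a strictly larger score than every point outside it, which gives (5). A negative statistic can occur only if the first call of $\mathrm{Raise}$ picks a nonempty $C$. By (A3), the probability that $\hat\psi=\psi^0(\mathbf X)$ and no such $C$ is picked is at least $w(\mathbf X)\{1-\eta/w(\mathbf X)\}=1-\varepsilon$. The last claim follows from (2). ∎

### A1.2 The sample size needed to find the affected subgroups

Put $\lambda=\log s$, and note that (7) implies $\theta\to0$ and $\lambda=o(n)$. Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. Write $q_{kk}=q$, and $q_{kk'}=q^2$ for $k\ne k'$. Call a quantity *negligible* if it is eventually at most $s^{-1-\delta}$ for some fixed $\delta>0$. All estimates below are uniform in $j$, $S$ and $(l_j)$.

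The following lemma is proved at the end of the section.

**Lemma A1.** *Let $g_1,\dots,g_{m'}$ be jointly Gaussian and standardized, with all pairwise correlations $1/2+o(1)$ and $\log m'/\lambda\to\gamma$. Let $u_k>0$ satisfy $u_k^2/\lambda\to r'/2>0$ uniformly. Then $\mathbb P[\exists k:g_k\ge u_k]$ is negligible if $r'>\Lambda(\gamma)$. If $r'<\Lambda(\gamma)$, it is eventually at least $s^{-1+\delta}$ for some $\delta>0$.*

**Proof of Theorem 4(a).** Let $y_k=(Y^{(i)}Z_k^{(i)})_{i\le n}$. The variances $v_i=\operatorname{Var}(Y^{(i)}\mid Z^{(i)})$ lie in $[1,1+s\theta^2]$. By Bernstein's inequality and a union bound, with probability at least $1-s^{-2}$,

$$\|\mathbf Y\|^2\le2n,\qquad\langle y_k,y_{k'}\rangle=n(q_{kk'}+o(1))\quad\text{for all }k,k'. \tag{A4}$$

The complement contributes at most $1/s$ to the risk, so we condition on $(\mathbf Y,\mathbf Z)$ satisfying (A4).

Put $t=\lambda^{1/4}$. Say that $j\in S$ *fails* unless $\hat l_j=l_j$ and $W_{j,R_{l_j}}\ge t$. Steps 1–3 show that this has negligible probability. Write $l=l_j$.

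*Step 1: a simpler law for the column.* The entries of $\mathbf X_j$ are conditionally independent and normal, with means $\theta y_{l,i}/v_i$ and variances $1-\theta^2Z_l^{(i)}/v_i$. Let $\mathbb P_0$ be the law under which instead $\mathbf X_j=\theta y_l+\xi$, with $\xi\sim\mathcal N(0,I)$.

For $h>1$ and $0\le\beta<1$, the $h$-th moment under $\mathcal N(0,1)$ of the density ratio of $\mathcal N(d,1-\beta)$ is

$$(1-\beta)^{(1-h)/2}\,\{1+(h-1)\beta\}^{-1/2}\exp\Big\{\frac{h(h-1)d^2}{2\{1+(h-1)\beta\}}\Big\}.$$

For small $\beta$, its logarithm is at most $C_h(\beta^2+d^2)$. Summing over the rows,

$$\log\mathbb E_0\big[(d\mathbb P/d\mathbb P_0)^h\big]\le C_h\{n\theta^4+\theta^2(s\theta^2)^2\|\mathbf Y\|^2\}=o(\lambda).$$

Hölder's inequality gives $\mathbb P[\text{fail}]\le\mathbb P_0[\text{fail}]^{1-1/h}s^{o(1)}$ for each fixed $h$. It therefore suffices to work under $\mathbb P_0$.

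*Step 2: the selection event.* Decompose $\mathbf X_j=Vy_l/\|y_l\|+\zeta+O$. Here $O$ is supported on the rows outside $R_l$, while $\zeta$ is supported on the rows inside $R_l$ and is orthogonal to $y_l$. The three components are independent, $\zeta$ and $O$ are centered, and $V\sim\mathcal N(\theta\|y_l\|,1)$. For $k\ne l$, put

$$c_k=\frac{\langle y_l,y_l-y_k\rangle}{\|y_l\|}=(1-q+o(1))\sqrt{nq},\qquad B_k=-\frac{\langle\zeta+O,\,y_l-y_k\rangle}{c_k},\qquad B=\max_{k\ne l}B_k.$$

Up to ties of probability zero, $\hat l_j=l$ exactly when $V>B$. By (A4),

$$\sigma^2:=\max_k\operatorname{Var}B_k=\max_k\frac{\|y_l-y_k\|^2}{c_k^2}-1=\frac{1+q}{1-q}+o(1).$$

Let $V'=V-t\sqrt n/\|y_l\|$ and $\mu=\mathbb E_0V'$. Then $\mu>0$ eventually, and $\mu^2=\{r/(1-q)+o(1)\}\lambda$. The event $V'\le B_k$ is the same as

$$\frac{\langle\xi,y_k-y_l\rangle}{\|y_k-y_l\|}\ge\frac{\mu c_k}{\|y_k-y_l\|}=\sqrt{(r/2+o(1))\lambda}.$$

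By (A4), the variables on the left have correlations $1/2+o(1)$. Lemma A1 shows that $\mathbb P_0[V'\le B]$ is negligible, and hence so is $\mathbb P_0[\hat l_j\ne l]$.

*Step 3: the knockoff.* Let $b=b(O)$ be the positive part of a median of $B$ given $O$. Since $V$ is independent of $(\zeta,O)$,

$$\mathbb P_0[V'\le b]\le\bar\Phi(\mu)+2\,\mathbb P_0[V'\le B],\qquad\mathbb P_0[b\ge u]\le2m\,e^{-u^2/(2\sigma^2)}\quad(u>0). \tag{A5}$$

The first quantity is negligible, because $r>4$.

Each proposal for the first block consists of a standard normal $\tilde V$ and an independent copy of $\zeta$, while $O$ stays fixed. It is therefore accepted with probability at least $\bar\Phi(b)/2$. Take $u^2=2\sigma^2\log(ms^2)$ in (A5). Outside an event of probability $2s^{-2}$, we have $\bar\Phi(b)\ge(ms^2)^{-\sigma^2-o(1)}$, and so $K\bar\Phi(b)\ge(ms^2)^{1-o(1)}$. Exhausting the budget thus has negligible probability.

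The only remaining way to fail is to accept a proposal with $\tilde V>V'$. Given $\mathbf X_j$, this has probability at most $\min\{1,2\bar\Phi(V')/\bar\Phi(b)\}$. Because $\bar\Phi(u)e^{u^2/2}$ is decreasing, its probability given $O$ is at most $\mathbb P_0[V'\le b\mid O]+2J(b)$, where

$$J(b)=\int_b^\infty\phi(u-\mu)\,e^{-(u^2-b^2)/2}\,du=\phi(\mu-b)\int_0^\infty e^{-v^2-(2b-\mu)v}\,dv.$$

Suppose that $b\ge\mu/2$. The inequality $\phi(x)\le(1+x_+)\bar\Phi(x)$ gives

$$J(b)\le\phi(\mu-b)\le(1+\mu)\,\mathbb P_0[V'\le b\mid O],$$

which has negligible expectation by (A5).

Suppose instead that $b<\mu/2$. Extending the last integral to $\mathbb R$ gives $J(b)\le e^{b^2/2-\mu^2/4}\le e^{-\mu^2/8}$. If $\gamma>1$, then $r>8$ and this is negligible. If $\gamma\le1$, we integrate the tail bound in (A5):

$$\begin{aligned}\mathbb E_0[J(b);\,b<\mu/2]&\le e^{-\mu^2/4}\Big(1+2m\int_0^{\mu/2}u\,e^{(1-\sigma^{-2})u^2/2}\,du\Big)\\&\le m\,s^{o(1)}\,e^{-\mu^2/\{4(1+q)\}}\ \le\ s^{\gamma-r/4+o(1)}.\end{aligned}$$

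This is negligible because $r>4(1+\gamma)$. Hence the number $F_1$ of failing variables satisfies $\mathbb EF_1\to0$.

*Step 4: the threshold.* We return to the true law, still given $(\mathbf Y,\mathbf Z)$. Consider the cells of the variables $j\notin S$, together with the second cells of those $j\in S$ with $\hat l_j=l_j$. All of these are null. Let $F_0$ count those with $|W|\ge t$.

The columns $j\notin S$ are independent standard normal vectors and are processed independently. The first score of such a column is $\max_k\langle\mathbf X_j,y_k\rangle/\sqrt n$, which has variance at most 2 by the Gaussian Poincaré inequality. The second is $\langle\mathbf X_j,\mathbf Y\rangle/\sqrt n$ minus the first, so it has variance at most 8. By the swap invariance established in the proof of Theorem 1, each $\tilde T$ has the same law as the corresponding $T$. Thus $\mathbb EW^2\le32$ and $\mathbb P[|W|\ge t]\to0$.

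For $j\in S$, the entries of $\mathbf X_j$ outside $R_{l_j}$ do not enter (6). The scores on these complements are therefore independent centered normals with variances at most 2. Swapping all the second cells under consideration shows that their number with $|\tilde T|\ge t/2$ has the same law as their number with $|T|\ge t/2$.

Each of these counts is thus stochastically bounded by twice a sum of $O(s)$ independent indicators with means $o(1)$. Hoeffding's inequality gives $\mathbb P[F_0>\alpha s/8]=o(1/s)$.

If $F_0,F_1\le\alpha s/8$, then at most $F_0+2F_1\le3\alpha s/8$ statistics are $\le-t$, and at least $s/2$ are $\ge t$. For large $s$, the filter then rejects every cell with $W\ge t$. By Markov's inequality, the risk is at most $(1+8/\alpha)\,\mathbb EF_1+o(1)$, which tends to zero. ∎

**Proof of Theorem 4(b) and (c).** Fix $S$, and draw the $l_j$ independently and uniformly from $[m]$. It suffices to show that each $j\in S$ is missed with probability at least $s^{-1+\delta}$, for a common $\delta>0$. Fix $j$, condition on the other indices, and write $l=l_j$. For an SKF, put

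$$A_i=\frac{X_j^{(i)}+X_j'^{(i)}}2,\qquad D_i=\frac{X_j^{(i)}-X_j'^{(i)}}2,\qquad a=\mathbb EA_i^2.$$

Both $X_j$ and $X_j'$ are standard normal given $Z$, so $\mathbb E[A^2\mid Z]+\mathbb E[D^2\mid Z]=1$. We will see that a small $a$ hampers the selection and a large $a$ hampers the test.

*Step 1: a regular set of covariates.* Let $\chi_k=(Z_k-q)/\sqrt{q(1-q)}$. The functions $\chi_k$ and $\chi_k\chi_{k'}$, for $k<k'$, are orthonormal. By Bessel's inequality, at most $\sqrt m$ of them have an inner product with $\mathbb E[A^2\mid Z]$ exceeding $m^{-1/4}$ in absolute value. Removing the indices involved leaves a set $\mathcal L$ of size at least $m-2\sqrt m$.

The variables $A_i$ and $D_i$ are uniformly sub-Gaussian. By Bernstein's and Chebyshev's inequalities, with probability tending to one, for all $k,k'\in\mathcal L$,

$$\frac1n\sum_iA_i^2Z_k^{(i)}Z_{k'}^{(i)}=aq_{kk'}+o(1),\qquad\frac1n\sum_iD_i^2Z_k^{(i)}=(1-a)q+o(1),\qquad\frac1n\sum_iD_i^4\le4. \tag{A6}$$

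At the cost of a factor $1-o(1)$, we may take $l$ uniform on $\mathcal L$. Let $a_*\in(0,1]$ be a constant.

*Step 2: the claim holds if $a\le a_*$ and $a_*r<\Lambda(\gamma)$.* The regions $R_k$ intersect pairwise, so $\hat\psi_j$ contains at most one of them. It thus defines an estimator of $l$, and $j$ is missed whenever that estimator is wrong or undefined.

Condition on $\mathbf Z$, the masked matrix and $\mathbf X_{-j}$, subject to (A6). Then $A_i$ and $|D_i|$ are fixed, and the signs of the nonzero $D_i$ are independent and fair. After subtracting the other variables' contributions, the learner observes

$$\theta Z_l^{(i)}(A_i\pm|D_i|)+\text{standard normal noise},\qquad i\le n.$$

Let $\mathbb P_0$ be the same experiment without the terms $\pm|D_i|$. Under $\mathbb P_0$, give the learner an additional independent observation from $\mathcal N(u_l,I)$, where the vectors $u_k$ have Gram matrix $n\theta^2(a_*-a)(q_{kk'})$. This can only reduce the Bayes error. The result is a Gaussian location problem whose candidate means $v_k$ satisfy $\langle v_k,v_{k'}\rangle=n\theta^2(a_*q_{kk'}+o(1))$.

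Maximum likelihood is Bayes optimal in this problem. With noise $\xi$, it errs when, for some $k\ne l$,

$$\frac{\langle\xi,v_k-v_l\rangle}{\|v_k-v_l\|}>\frac{\|v_k-v_l\|}2=\sqrt{(a_*r/2+o(1))\lambda}.$$

The correlations are again $1/2+o(1)$. By Lemma A1, every estimator has $\mathbb P_0[\text{error}]\ge s^{-1+2\delta}$ for some $\delta>0$.

It remains to restore the omitted terms. With $\beta_i=\theta Z_l^{(i)}|D_i|$, the likelihood ratio is

$$L=\frac{d\mathbb P}{d\mathbb P_0}=\prod_i\cosh(\beta_i\xi_i)\,e^{-\beta_i^2/2}.$$

For fixed $h>0$, we have $\log\mathbb E[\cosh(\beta\xi_1)^{-h}]+h\beta^2/2\le C_h\beta^4$ for all $\beta$. Indeed, the left side is smooth and even, and it vanishes at zero together with its second derivative. This covers $|\beta|\le1$, and $\cosh\ge1$ covers $|\beta|>1$. By (A6), $\log\mathbb E_0L^{-h}\le4C_hn\theta^4=o(\lambda)$. Hölder's inequality gives

$$\mathbb P_0[\text{error}]\le\mathbb P[\text{error}]^{h/(h+1)}\,(\mathbb E_0L^{-h})^{1/(h+1)}.$$

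Taking $h$ large and removing the conditioning yields $\mathbb P[\text{error}]\ge s^{-1+\delta}$.

*Step 3: the claim holds if $a\ge a_*$ and $(1-a_*)r<2(1-q)$.* Fix $l\in\mathcal L$. Let $\mathcal E$ be the event that $R_l$ is not a region of $\hat\psi_j$, or that it is one and $W_{j,R_l}\le0$. On $\mathcal E$, variable $j$ is missed.

Let $\mathbb P_1$ be the law obtained by replacing $X_j^{(i)}$ with $A_i$ in (6). Under $\mathbb P_1$, swapping the block $(j,R_l)$ preserves the law of $[\mathbf X,\mathbf X']$ given the masked matrix, $\mathbf Y$ and $\mathbf Z$. It leaves a knockoff-invariant partition unchanged and flips the sign of $W_{j,R_l}$. Hence $\mathbb P_1[\mathcal E]\ge1/2$.

Let $\mathcal D$ consist of $\mathbf X,\mathbf X',\mathbf Z$ and the masked matrix. It has the same law under $\mathbb P$ and $\mathbb P_1$. With probability at least $1/3-o(1)$, both (A6) and $\mathbb P_1[\mathcal E\mid\mathcal D]\ge1/4$ hold. Given such a $\mathcal D$, the two laws of $\mathbf Y$ are Gaussian with identity covariance, and their means are at a distance $d$ with

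$$d^2=\theta^2\sum_iD_i^2Z_l^{(i)}\le\Big(\frac{(1-a_*)r}{1-q}+o(1)\Big)\lambda.$$

Since $1/4>\bar\Phi(1)$, the Neyman–Pearson lemma gives $\mathbb P[\mathcal E\mid\mathcal D]\ge\bar\Phi(d+1)$. As $(1-a_*)r/(1-q)<2$, we obtain $\mathbb P[\mathcal E]\ge s^{-1+\delta}$ for some $\delta>0$.

*Step 4: conclusion.* Write $\Lambda=\Lambda(\gamma)$. If $r<\Lambda+2(1-q)$, take $a_*=\Lambda/\{\Lambda+2(1-q)\}$. Then Step 2 or Step 3 applies, whatever the value of $a$. Independent knockoffs have $a=1/2$, and Step 2 applies with $a_*=1/2$ whenever $r<2\Lambda$. This proves (c).

For (b), take $X'=X$, so that the masked matrix reveals all of $\mathbf X$ and $a=a_*=1$. Step 2 makes no use of the test statistics, so it applies to every method when $r<\Lambda$. ∎

**Proof of Lemma A1.** Slepian's inequality [22] states that the maximum of standardized jointly Gaussian variables decreases stochastically as their correlations increase. It therefore suffices to treat a common correlation $\varrho=1/2+o(1)$ and a common threshold. Write $g_k=\sqrt\varrho\,\xi_0+\sqrt{1-\varrho}\,\xi_k$, with independent standard normals $\xi_k$. The event becomes

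$$\xi_0+\max_{k\ge1}\xi_k\ge\sqrt{(r'+o(1))\lambda}.$$

For fixed $x,y\ge0$,

$$\mathbb P[\xi_0\ge x\sqrt\lambda]=s^{-x^2/2+o(1)},\qquad\mathbb P\big[\max_{k\ge1}\xi_k\ge y\sqrt\lambda\big]=s^{-(y^2/2-\gamma)_++o(1)}.$$

A single pair $(x,y)$ gives a lower bound, and a finite grid of arbitrarily small mesh gives an upper bound. The probability is thus $s^{-I(r')+o(1)}$, where $I$ is the continuous function

$$I(r')=\min\big\{x^2/2+(y^2/2-\gamma)_+:\ x,y\ge0,\ x+y\ge\sqrt{r'}\big\}.$$

Now maximize $x+y$ subject to $x^2/2+(y^2/2-\gamma)_+\le1$. The maximizer is $x=y=\sqrt{1+\gamma}$ if $\gamma\le1$, and $(x,y)=(\sqrt2,\sqrt{2\gamma})$ otherwise. In both cases the maximum is $\sqrt{\Lambda(\gamma)}$. Hence $I(r')>1$ for $r'>\Lambda(\gamma)$. Slightly decreasing $x$ at the maximizer shows that $I(r')<1$ for $r'<\Lambda(\gamma)$. ∎
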